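# The Two-user Causal Cognitive Interference Channel with Arbitrarily Correlated Noises: Novel Outer Bounds and a 9-Bit Gap for the Scalar-Input Gaussian Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats the two-user Causal Cognitive Interference Channel (CCIC), in which a full-duplex *cognitive* source listens to a *primary* source through a noisy link. Cardone, Tuninetti and Knopp bounded $2R_p+R_c$ and $R_p+2R_c$ when the two source-destination pairs have independent noises. They also found the capacity region of the symmetric Gaussian channel with independent noises to within 5 bits.

Here both independence and symmetry are removed. Outer bounds are derived for every memoryless injective semi-deterministic CCIC, and they imply the earlier bounds whenever those apply. For the memoryless Gaussian CCIC with scalar inputs, a modulo-lattice strategy achieves them to within 9 bits per user. This holds for all channel gains, all cross-correlations among the three noises, and any numbers of receive antennas. As a consequence, sufficiently strong noise correlation can give both users their interference-free degrees of freedom.

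## I. Introduction

In the CCIC a primary source (PTx) and a cognitive source (CTx) send independent messages to their destinations (PRx and CRx) over a shared channel. The CTx listens while it transmits, so its input may depend on its past observations.

When the noises are independent, these observations only tell the CTx about the primary signal. When a common external disturbance reaches all three receivers, they also tell it about the noise at both destinations. The resulting gain is unbounded. For this reason a constant gap proved for independent noises does not give a gap that is uniform in the correlation.

### A. Related past work

*1) Source cooperation.* Tuninetti [2] derived sum-rate bounds for arbitrarily correlated noises. Prabhakaran and Viswanath [3] approximated the sum-capacity for independent noises and symmetric cooperation links. Cardone, Tuninetti, Knopp and Salim [4] obtained constant gaps for the Gaussian CCIC in several parameter regimes.

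The closest work is that of Cardone, Tuninetti and Knopp [1]. Their Theorem 1 requires the noise at the PRx to be independent of the noises at the cognitive pair. Their Theorem 2, together with [4], gives a 5-bit gap for the symmetric single-antenna channel with independent noises.

*2) Correlated noises.* Zhou and Yu [5] approximated the capacity of the Gaussian relay channel uniformly in the noise correlation, and showed that decode-and-forward has an unbounded gap there. Gastpar, Lapidoth, Steinberg and Wigger [6] showed that perfect correlation can double the degrees of freedom of broadcast and interference channels in which every transmitter has output feedback. Guo, Draper and Yu [7] used modulo operations to exploit correlation in primitive relay and diamond channels.

*3) Coding techniques.* Our strategy borrows dithered modulo-lattice precoding [8], presubtraction shared between two transmitters [9], precoding of integer combinations [10] and backward encoding [11]. The idea that one transmission of past noise can serve two receivers is taken from [6].

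### B. Contributions

1. Theorem 1 extends [1, Theorem 1] to every memoryless injective semi-deterministic (ISD) CCIC, with no independence assumption. The new ingredient is a splitting of the noise into a primary part and a cognitive part.
2. We design a strategy in which the PTx encodes backward in time, the CTx encodes forward, and each presubtracts terms that the other does not know.
3. Theorem 2 gives the capacity region of the memoryless scalar-input Gaussian CCIC to within 9 bits per user, uniformly in the gains, the noise correlations and the numbers of receive antennas.

For the symmetric single-antenna channel with independent noises, the constants of [1] are smaller than ours and are not improved here.

### C. Paper organization

Section II defines the channels, Section III proves the outer bounds, Section IV proves the constant gap and Section V concludes. Three supporting arguments are in the Appendices.

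### D. Notation

The subscripts $p$, $c$ and $f$ refer to the primary pair, the cognitive pair and the observation of the CTx. We write $u\in\{p,c\}$, $X=(X_p,X_c)$ and $[x]^+=\max\{x,0\}$. Logarithms are in base 2, $^*$ is the conjugate transpose and $e_1$ is the first unit vector.

## II. System Model

### A. The ISD channel

The messages $W_p,W_c$ are independent and uniform, with rates $R_p,R_c$. At time $i\in[1:n]$ the inputs are $X_{pi}(W_p)$ and $X_{ci}(W_c,T_f^{i-1})$. Destination $u$ estimates $W_u$ from $Y_u^n$. The capacity region is the closure of the set of rate pairs attainable with vanishing average error probability.

The noise $Z$ is i.i.d. in time and independent of the messages. The signals $T_p,T_f$ are functions of $(X_p,Z)$, and $T_c$ is a function of $(X_c,Z)$. The outputs are
$$Y_p=f_p(X_p,T_c),\qquad Y_c=f_c(X_c,T_p),$$
where each $f_u$ is invertible in its second argument. In [1] it is further assumed that
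$$T_c\text{ is independent of }(T_p,T_f)\text{ given }X. \tag{1}$$
We do not assume (1). Alphabets are finite, except in the Gaussian model below, where entropies are differential and the invertible maps are translations.

### B. The Gaussian noise channel

The Gaussian CCIC (GCCIC) is
$$T_f=gX_p+Z_f,\qquad Y_u=a_uX_p+b_uX_c+Z_u. \tag{2}$$
The inputs are complex scalars with expected average power at most 1. The outputs are complex vectors of arbitrary finite lengths. The noises are jointly circularly symmetric Gaussian. Each of $Z_f,Z_p,Z_c$ has a nonsingular covariance, and their cross-covariances are arbitrary, so perfect correlation is allowed. This is an ISD channel with $T_p=a_cX_p+Z_c$ and $T_c=b_pX_c+Z_p$.

After a linear change of $T_f$ we have $Z_f\sim\mathcal{CN}(0,I)$ and $g=\|g\|e_1$. Write $Z_u=C_uZ_f+N_u$ with $N_u$ independent of $Z_f$. The error probability at destination $u$ depends only on the law of $(Z_f,Z_u)$, so we always take $N_p$ and $N_c$ independent. With $d_u=a_u-C_ug$,
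$$Y_u=d_uX_p+b_uX_c+C_uT_f+N_u. \tag{3}$$

**Definition 1.** An outer bound $\mathcal O$ is achievable to within $\mathsf{GAP}$ bits if $([R_p-\mathsf{GAP}]^+,[R_c-\mathsf{GAP}]^+)$ lies in the capacity region for every $(R_p,R_c)\in\mathcal O$.

## III. Outer bounds on the capacity region for the CCIC

### A. Known outer bounds

For any noise correlation, the cut-set bounds [1, eq. (6)] are
$$R_p\le I(X_p;Y_p,T_f|X_c),\qquad R_p\le I(X;Y_p),\qquad R_c\le I(X_c;Y_c|X_p). \tag{4}$$
Under (1), [1, Theorem 1] adds
$$\begin{aligned}
2R_p+R_c&\le I(X;Y_p)+I(X_p;Y_p|T_f,Y_c,X_c)+I(X;Y_c,T_f|T_c),\\
R_p+2R_c&\le I(X;Y_c)+I(X_c;Y_c|T_f,Y_p,X_p)+I(X;Y_p,T_f|T_p).
\end{aligned} \tag{5}$$
In both, $X$ is the input at a uniformly chosen time.

### B. Novel outer bounds

The proofs in [1], [3] use the fact that the overheard past makes the two interfering signals independent. This fails without (1), so we replace $T_f$ by a variable that restores the independence.

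**Definition 2.** A *splitting* is a representation $Z=(\Xi,\Xi')$ with independent components, together with a function $V$ of $(X_p,\Xi)$ and a function $T$ of $(X_c,\Xi')$, such that:

- $T_f$ is a function of $(V,\Xi')$;
- $Y_p$ is a function of $(X_p,V,T)$ that is invertible in $T$.

A splitting always exists: take $\Xi$ constant, $V=X_p$ and $T=T_c$. Following Telatar and Tse [12], let $T'$ be a copy of $(T_p,T_f)$ generated from $X_p$ with independent noise. For a distribution $P_UP_{X_p|U}P_{X_c|U}$ define
$$\begin{aligned}
A_1&=I(X;Y_p),\qquad A_2=I(X;Y_p|T'),\qquad A_3=I(X_p;Y_p|T_f,Y_c,X_c),\\
B_1&=I(X;Y_c)+I(X_p;T_f|Y_c,X_c),\\
B_2&=I(X;Y_c,V|T,U)+I(X_p;T_f|Y_c,V,T,X_c)+I(V;Y_p|X),\\
B_3&=I(X_c;Y_c|Y_p,X_p).
\end{aligned}$$

**Theorem 1.** *Fix any memoryless ISD CCIC and any splitting. The capacity region lies in the closure of the set of pairs that satisfy, for some $P_UP_{X_p|U}P_{X_c|U}$ (of power at most 1 in the Gaussian case), the bounds (4) and*
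$$\begin{aligned}
R_p+R_c&\le\min\{A_1+B_3,\ A_3+B_1,\ A_2+B_1,\ A_2+B_2\},\\
2R_p+R_c&\le A_1+A_3+B_2,\\
R_p+2R_c&\le A_2+B_1+B_3.
\end{aligned} \tag{6}$$

The first two sum-rate bounds are those of [2]. Under (1), the choice $V=T_f$, $T=T_c$ is a splitting, and it gives
$$B_2\le I(X;Y_c,T_f|T_c),\quad A_2+B_1\le I(X;Y_c)+I(X;Y_p,T_f|T_p),\quad B_3\le I(X_c;Y_c|T_f,Y_p,X_p).$$
Here we used $A_2=I(X;Y_p|T_p,T_f)$ and $I(X_c;T_f|Y_p,X_p)=0$. Thus (6) implies (5).

*Proof.* We omit the $o(n)$ terms of Fano's inequality. Single-letter variables refer to a uniformly chosen time $i$, and $U=(i,V^{i-1})$. Dropping $i$ from a conditioning cannot decrease an entropy, and it does not change an entropy conditioned on $X$.

The pair $(X_{ci},T^i)$ is a function of $(W_c,\Xi'^{\,i},V^{i-1})$, and $(W_c,\Xi'^{\,n})$ is independent of $(W_p,V^n)$. Hence
$$(W_p,V^n)-V^{i-1}-(X_{ci},T^i) \tag{7}$$
is a Markov chain. In particular, so is $X_p-U-X_c$. Define
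$$n\tau_p=I(W_p;T_p^n,T_f^n),\qquad n\tau_c=H(Y_p^n|W_p)-nH(Y_p|X).$$
Conditioning on $W_c$ does not change $\tau_p$, and $\tau_c\ge0$ because the channel is memoryless. We prove six inequalities:
$$\begin{aligned}
&\text{(a) } R_p+\tau_c\le A_1, &&\text{(b) } R_p+\tau_c-\tau_p\le A_2, &&\text{(c) } R_p-\tau_p\le A_3,\\
&\text{(d) } R_c+\tau_p\le B_1, &&\text{(e) } R_c+\tau_p-\tau_c\le B_2, &&\text{(f) } R_c-\tau_c\le B_3.
\end{aligned}$$

*Inequalities (a) and (b).* The bound $nR_p\le nH(Y_p)-H(Y_p^n|W_p)$ is (a). The copy $T'^{\,n}$ is independent of $Y_p^n$ given $W_p$, and $I(W_p;T'^{\,n})=n\tau_p$. Therefore
$$nR_p\le I(W_p;T'^{\,n},Y_p^n)\le n\tau_p+nH(Y_p|T')-H(Y_p^n|W_p),$$
which is (b).

*Inequality (c).* We have
$$\begin{aligned}
nR_p&\le n\tau_p+I(W_p;Y_p^n|T_p^n,T_f^n,W_c)\\
&\le n\tau_p+nH(Y_p|T_p,T_f,X_c)-nH(Y_p|T_p,T_f,X)=n\tau_p+nA_3.
\end{aligned}$$
The negative term is exact. Given both messages and $(T_p^n,T_f^n)$, all inputs are fixed, and the $Z_i$ are independent with laws determined by $(X_{pi},T_{pi},T_{fi})$.

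*Inequalities (d) and (e).* Let $O$ be either $Y_c$ or $(Y_c,V,T)$. Put $\Pi_i=(W_c,O^{i-1},T_f^{i-1})$, which determines $X_{ci}$. Since $(W_c,O^n,T_f^n)$ determines $T_p^n$,
$$\begin{aligned}
nR_c&\le H(O^n)-\sum_iH(O_i|\Pi_i),\\
n\tau_p&\le I(W_p;O^n,T_f^n|W_c)=\sum_iH(O_i,T_{fi}|\Pi_i)-nH(O,T_f|X).
\end{aligned}$$
Adding these gives
$$n(R_c+\tau_p)\le H(O^n)-nH(O|X)+nI(X_p;T_f|O,X_c). \tag{8}$$
For $O=Y_c$ this yields (d). For $O=(Y_c,V,T)$, the chain (7) gives
$$\sum_iH(T_i|T^{i-1},V^{i-1})=H(T^n|W_p,V^n)=H(Y_p^n|W_p,V^n)\le H(Y_p^n|W_p).$$
Hence $H(O^n)\le n\tau_c+nH(Y_p|X)+nH(Y_c,V|T,U)$. Also $H(T|X)=H(T|X,V)=H(Y_p|X,V)$, so
$$H(O|X)=H(Y_p|X,V)+H(Y_c,V|T,X).$$
Substituting both into (8) yields (e).

*Inequality (f).* This follows from
$$nR_c\le I(W_c;Y_p^n,Y_c^n|W_p)\le H(Y_p^n|W_p)+nH(Y_c|Y_p,X_p)-nH(Y_p,Y_c|X).$$

*Final step.* The bounds in (6) are, in order, (a)+(f), (c)+(d), (b)+(d) with $\tau_c\ge0$, (b)+(e), (a)+(c)+(e) and (b)+(d)+(f). ∎

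## IV. The capacity region to within a constant gap for the GCCIC

Put $\kappa=1/(1+\|g\|^2)$. Let $X_p,X_c\sim\mathcal{CN}(0,1)$ and $\tilde X\sim\mathcal{CN}(0,\kappa)$ be independent of each other and of the noises. Define
$$\begin{aligned}
\mu_1&=I(X_p;Y_p), & \nu_1&=I(X_c;Y_c),\\
\mu_2&=I(X_p;Y_p,T_f|X_c), & \nu_2&=I(X_c;Y_c|X_p),\\
\mu_3&=I(X_p;Y_c,T_f|X_c), & \nu_3&=I(X_c;Y_p|X_p),\\
\mu_4&=\max\{\mu_1,\mu_3\}, & \nu_4&=\max\{\nu_1,\ I(X_c;Y_p,Y_c+d_c\tilde X|X_p)\},\\
\mu_5&=\max\{\mu_2,\mu_3\}, & \nu_5&=I(X_c;Y_p,Y_c|X_p).
\end{aligned} \tag{9}$$
Each mutual information equals $-\log$ of the minimum mean square error (MMSE) of a scalar input, so it is explicit. Under perfect correlation some may be infinite. The chain rule gives
$$\mu_1\le\mu_2,\qquad \nu_2\le\nu_1+\mu_3,\qquad \max\{\nu_1,\nu_3\}\le\nu_4,\qquad \max\{\nu_2,\nu_3\}\le\nu_5. \tag{10}$$

**Theorem 2.** *For every GCCIC of Section II-B, the set $\mathcal O$ of nonnegative pairs satisfying*
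$$\begin{aligned}
R_p&\le\min\{\mu_2,\ \mu_1+\nu_3+1\},\qquad R_c\le\nu_2,\\
R_p+R_c&\le\min\{\mu_1+\nu_5+1,\ \mu_5+\nu_1+2,\ \mu_4+\nu_1+\nu_3+3,\ \mu_4+\nu_4+4\},\\
2R_p+R_c&\le\mu_1+\mu_5+\nu_4+4,\\
R_p+2R_c&\le\mu_4+\nu_1+\nu_5+3
\end{aligned} \tag{11}$$
*contains the capacity region and is achievable to within 9 bits.*

In Sections IV-A to IV-C we assume that $N_p$ and $N_c$ are nonsingular. We scale the outputs so that these noises are $\mathcal{CN}(0,I)$, which does not change (9). Appendix C removes the assumption.

### A. Outer bound region

**Lemma 1.** *For a suitable splitting and every input distribution allowed in Theorem 1, the first and third bounds in (4) are at most $\mu_2$ and $\nu_2$, and*
$$\begin{aligned}
A_1&\le\mu_1+\nu_3+1, & A_2&\le\mu_4-\mu_3+\nu_3+2, & A_3&\le\mu_5-\mu_3+1,\\
B_1&\le\nu_1+\mu_3+1, & B_2&\le\nu_4-\nu_3+\mu_3+2, & B_3&\le\nu_5-\nu_3.
\end{aligned}$$

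The proof is in Appendix A. Substituting into Theorem 1 gives (11).

### B. Transmission strategy and achievable rate region

The data travel in *streams* of four types. Types 0 and 1 carry the primary message, and types 2 and 3 carry the cognitive message. For types 1 and 3 the other source helps to clean the stream. The nominal total rate of type $j$ is $r_j$.

**Lemma 2.** *Suppose that $r_0,\dots,r_3\ge0$ satisfy*
$$\begin{aligned}
&r_0\le\mu_1, && r_0+r_1\le\mu_2, && r_3\le\mu_3, && r_0+r_3\le\mu_4, && r_0+r_1+r_3\le\mu_5,\\
&r_2\le\nu_1, && r_2+r_3\le\nu_2, && r_1\le\nu_3, && r_1+r_2\le\nu_4, && r_1+r_2+r_3\le\nu_5,
\end{aligned} \tag{12}$$
*and also $r_2+r_3\le[\nu_2-3]^+$. Then $([r_0+r_1-8]^+,[r_2+r_3-6]^+)$ is achievable.*

The proof occupies the rest of this subsection.

**Linear processing at the destinations.** Let $\langle p\rangle$ denote a multiple of $X_p$, and let $\langle c\rangle,J_4,J_5$ denote linear forms in $(X_c,T_f)$. By a linear function of its own output, each destination obtains its entries in Table I up to an additive error $E$. This error is a linear form in $(X_p,X_c,Z_f,N_p,N_c)$, and $\|E\|^2$ denotes the sum of the squared moduli of its coefficients.

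*Table I.*

| Row $\lambda$ | PRx obtains | CRx obtains |
|---|---|---|
| $\mu_1$ | $X_p$ | |
| $\mu_2$ | $X_p+\langle c\rangle$ | |
| $\mu_3$ | | $X_p+\langle c\rangle$ |
| $\nu_1$ | | $X_c$ |
| $\nu_2$ | | $X_c+\langle p\rangle$ |
| $\nu_3$ | $X_c+\langle p\rangle$ | |
| $\nu_4$ | $X_c+J_4+\langle p\rangle$ | $J_4$ |
| $\nu_5$ | $X_c+J_5+\langle p\rangle$ | $J_5+\langle p\rangle$ |

We claim that $\|E\|^2\le2^{-\lambda}$ in row $\lambda$, except that the bound is $2\cdot2^{-\nu_4}$ for the PRx in row $\nu_4$.

The first six rows are the linear MMSE estimates behind (9), with the terms that the destination does not know moved to the other side. If $\nu_4=\nu_1$, row $\nu_4$ holds with $J_4=-X_c$: the PRx uses zero and the CRx negates row $\nu_1$.

In the remaining cases put $t=\kappa$ for row $\nu_4$ and $t=0$ for row $\nu_5$. The MMSE estimate of $X_c$ supplies row vectors $\phi,\psi$ with
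$$|\phi b_p-\psi b_c-1|^2+\|\phi C_p-\psi C_c\|^2+\|\phi\|^2+\|\psi\|^2+t|\psi d_c|^2=2^{-\lambda}.$$
Take $J=\psi(b_cX_c+C_cT_f+t\,d_cg^*T_f)$. By (2) and (3),
$$\begin{aligned}
\psi Y_c-J&=\psi d_c(X_p-tg^*T_f)+\psi N_c,\\
\phi Y_p-X_c-J&=\langle p\rangle+(\phi b_p-\psi b_c-1)X_c+(\phi C_p-\psi C_c-t\psi d_cg^*)Z_f+\phi N_p.
\end{aligned}$$
For $t=0$, the term $\psi d_cX_p$ is of the form $\langle p\rangle$, and both error bounds follow. For $t=\kappa$, they follow from $\|X_p-\kappa g^*T_f\|^2=\kappa$, from $\kappa^2\|g\|^2\le\kappa$ and from $\|x-y\|^2\le2\|x\|^2+2\|y\|^2$.

**Streams.** There is one stream of type 0, with nominal rate $r_0$. The other streams form six groups, named by the types they contain. For example, group 13 has one stream of type 1 and one of type 3. Every stream in group $G$ has nominal rate $w_G$. With $r=\min\{r_1,r_2\}$, set
$$\begin{aligned}
&w_{13}=\min\{r_1-r,\ r_3\}, && w_{123}=\min\{r,\ r_3-w_{13}\}, && w_{12}=r-w_{123},\\
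&w_1=r_1-r-w_{13}, && w_2=r_2-r, && w_3=r_3-w_{13}-w_{123}.
\end{aligned}$$
These numbers are nonnegative, and the nominal rates of type $j$ sum to $r_j$. Streams of nominal rate zero are omitted. The definitions give
$$w_1w_{123}=w_2w_{13}=w_3w_{12}=w_3w_1=0. \tag{13}$$

**Layers.** Each input is a sum of layers, which correspond to consecutive intervals $[x,x+w]$ starting at $0$. The width $w$ is the nominal rate of the streams that the layer serves. Each layer is *read* through specified rows of Table I, and it must end at or below $\lambda$ if it is read through row $\lambda$.

The PTx has one layer for each stream of type 0, 1 or 3, read through row $\mu_1$, $\mu_2$ or $\mu_3$ respectively. They are stacked in increasing order of these three numbers, with type 0 before type 1. The possible orders of types are $(0,1,3)$, $(0,3,1)$ and $(3,0,1)$. In each, the first line of (12) gives the requirement.

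The CTx stacks its layers as in Table II.

*Table II.*

| Layer | Group | Rows | Right end, if the layer is present |
|---|---|---|---|
| 1 | 123 | $\nu_1,\nu_3$ | $w_{123}\le r$ |
| 2 | 12 | $\nu_1,\nu_3$ | $r$ |
| 3 | 2 | $\nu_1$ | $r_2$ |
| 4 | 13 | $\nu_2,\nu_3$ | $r_2+w_{13}\le\min\{r_2+r_3,\ r_1\}$ |
| 5 | 1 | $\nu_3$ | $r_1$ |
| 6 | 123 | $\nu_2,\nu_4$ | $r_2+w_{13}+w_{123}\le r_2+\min\{r_3,r_1\}$ |
| 7 | 12 | $\nu_4$ | $r_1+r_2$ |
| 8 | 3 | $\nu_2$ | $r_2+r_3$ |
| 9 | 123 | $\nu_5$ | $r_1+r_2+r_3-w_{13}$ |
| 10 | 13 | $\nu_5$ | $r_1+r_2+r_3$ |

Layers 4 and 5 are present only if $r=r_2$, and the entries for layers 6 and 8 use (13). The second line of (12) now gives the requirement. Layers read through row $\nu_2$ even end at or below $\nu_2-3$.

**Modulation.** The best normalized second moment of a lattice tends to $1/(2\pi e)$ as the dimension grows [13]. Hence, for $0<\delta<1$, there is a lattice $\Lambda\subset\mathbb C^m$ whose Voronoi cell has second moment $1-\delta$ per complex dimension and volume at least $(\pi e(1-\delta)^2)^m$. A *slot* consists of $m$ channel uses.

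For a layer $\ell$ on $[x,x+w]$ put
$$q_\ell=\sqrt{2^{-x}-2^{-x-w}},\qquad s_\ell=2^xq_\ell.$$
In each slot the source chooses a *value* $L_\ell\in\mathbb C^m/\Lambda$ for each of its layers and sends
$$X_u=\sum_\ell q_\ell\Theta_\ell,\qquad \Theta_\ell=\Big[L_\ell+D_\ell-s_\ell\sum_{j<\ell}q_j\Theta_j\Big]\bmod\Lambda. \tag{14}$$
The reduction is into the Voronoi cell. The dithers $D_\ell$ are uniform, known to all nodes, and independent across layers, slots and sources. Each source has a final layer of infinite width and value 0, so that $\sum_\ell q_\ell^2=1$. By (14),
$$s_\ell X_u-D_\ell=L_\ell+\Delta_\ell \pmod\Lambda,\qquad \Delta_\ell=s_\ell\sum_{j\ge\ell}q_j\Theta_j-\Theta_\ell.$$
We call $\Delta_\ell$ the *leakage*.

To take the *reading* $(\ell,\lambda)$, a destination multiplies its entry in row $\lambda$ by $s_\ell$. If the entry begins with $X_p$ or $X_c$, it also subtracts $D_\ell$, and that term becomes $L_\ell+\Delta_\ell$. The readings of the CRx in rows $\nu_4$ and $\nu_5$ thus contain no leakage.

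**Encoding and decoding.** A frame has $F+3$ slots. For $k\in[1:F]$, each stream carries a symbol $M(k)\in\mathbb C^m/\Lambda$. Equations between values and readings are modulo $\Lambda$, and values not assigned below are 0.

At the end of slot $k$ the CTx fixes a *target* $Q\in\mathbb C^m/\Lambda$, specified below, for each stream of type 1, 2 or 3. Within a group, write $Q_j$ for the target of its stream of type $j$. The CTx assigns values according to Table III. For each stream, its destination adds up the listed readings, taking each in the slot where that layer is assigned.

*Table III.*

| Group | The CTx sets | Type 1 (PRx) | Type 2 (CRx) | Type 3 (CRx) |
|---|---|---|---|---|
| 1 | $L_5(k+1)=Q_1$ | $(5,\nu_3)$ | | |
| 2 | $L_3(k+1)=Q_2$ | | $(3,\nu_1)$ | |
| 3 | $L_8(k+1)=Q_3$ | | | $(8,\nu_2)$ |
| 12 | $L_7(k+1)=Q_1-Q_2$; $L_2(k+2)=Q_2-s_7J_4(k+1)$ | $(7,\nu_4),(2,\nu_3)$ | $(7,\nu_4),(2,\nu_1)$ | |
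| 13 | $L_{10}(k+1)=Q_1-Q_3$; $L_4(k+2)=Q_3-s_{10}J_5(k+1)$ | $(10,\nu_5),(4,\nu_3)$ | | $(10,\nu_5),(4,\nu_2)$ |
| 123 | $L_9(k+1)=Q_1-Q_2-Q_3$; $L_6(k+2)=Q_3-s_9J_5(k+1)$; $L_1(k+3)=Q_2-s_6J_4(k+2)$ | $(9,\nu_5),(6,\nu_4),(1,\nu_3)$ | $(6,\nu_4),(1,\nu_1)$ | $(9,\nu_5),(6,\nu_2)$ |

Apart from errors and leakages, each sum equals $Q+G_p$. Here $G_p$ is a linear combination of $X_p(k+1),X_p(k+2),X_p(k+3)$, and $G_p=0$ for type 2. Indeed, in group 123, leaving out $G_p$, the three sums are
$$\begin{aligned}
\text{type 2:}&\quad s_6J_4(k+2)+L_1(k+3)=Q_2,\\
\text{type 3:}&\quad s_9J_5(k+1)+L_6(k+2)=Q_3,\\
\text{type 1:}&\quad L_9(k+1)+Q_3+Q_2=Q_1.
\end{aligned}$$
In groups 12 and 13, with $j=2$ and $j=3$ respectively, the CRx gets $Q_j$ and the PRx gets $(Q_1-Q_j)+Q_j$. The single-stream groups are immediate.

For a stream of type 0, 1 or 3, the destination also adds the reading of that stream's PTx layer in slot $k$. Apart from error and leakage, this reading is $L(k)+G_c$. Here $G_c$ is a linear form in $(X_c(k),T_f(k))$, and $G_c=0$ for type 0. The sources choose as follows.

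| Type | PTx value $L(k)$ | CTx target $Q$ |
|---|---|---|
| 0 | $M(k)$ | |
| 1 | $M(k)-G_p$ | $-G_c$ |
| 2 | | $M(k)$ |
| 3 | $-G_p$ | $M(k)-G_c$ |

The PTx can do this by computing its frame backward before transmission, because $G_p$ involves only its later inputs. The CTx can do it because it knows $G_c$ at the end of slot $k$, and Table III uses $J_4,J_5$ only from earlier slots. In every stream, the destination is left with $M(k)$ plus the errors and leakages of its readings.

**Rates.** Order the vectors $\Theta_\ell(k)$ as they are computed: first those of the PTx, backward in time, then those of the CTx, forward in time. Modulo $\Lambda$, each is its own dither plus a function of the message symbols, the noises and earlier vectors. They are therefore i.i.d. uniform on the Voronoi cell, and independent of the message symbols and the noises.

For a layer on $[x,x+w]$, direct computation now shows that $\Delta_\ell$ has second moment at most $1-2^xq_\ell^2=2^{-w}$ per dimension. It is orthogonal to the input of its own source, because $s_\ell2^{-x}=q_\ell$, and hence to every error $E$. Also
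$$s_\ell^2=2^{-w}(2^{x+w}-2^x).$$
The readings of one symbol lie in distinct slots, so their second moments add. A stream of nominal rate $w$ thus sees additive noise, independent of all message symbols, with second moment at most $2^{-w}(c+\theta)$ per dimension. Here $c$ is the number of its leakages and
$$\theta=\sum_{\text{readings}}(2^{x+w}-2^x)\|E\|^2.$$

We code across independent frames, separately for each stream and each $k$. With uniform inputs, each symbol carries mutual information at least
$$\log\operatorname{vol}(\Lambda)-m\log\big(\pi e\,2^{-w}(c+\theta)\big).$$
The inputs are bounded, and their empirical powers converge to $1-\delta$. Some realization of the dithers and codebooks therefore meets the power constraints and has small error probability. Letting $F\to\infty$ and $\delta\to0$, each stream achieves $[w-\log(c+\theta)]^+$.

It remains to bound the product of the factors $c+\theta$ for each user. The layers read through one entry of Table I occupy disjoint subintervals of $[0,\lambda]$, so their terms $2^{x+w}-2^x$ sum to at most $2^\lambda$. Each entry therefore contributes at most 1 to the total of $\theta$ over *all* streams. The exceptions are row $\nu_4$ at the PRx, which contributes at most 2, and row $\nu_2$, which contributes at most $1/8$.

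*Primary user.* Type 0 has $c+\theta\le2$. The type 1 streams of groups 1, 12, 13 and 123 have $c=2,3,3,4$. Their values of $\theta$ total at most 5, from rows $\mu_2,\nu_3,\nu_4,\nu_5$. By (13), groups 1 and 123 are not both present. The arithmetic-geometric mean inequality bounds the product by
$$2\Big(\frac{3+3+4+5}{3}\Big)^3=250<2^8.$$

*Cognitive user.* Type 2 streams have $c=1$ and total $\theta$ at most 2, from rows $\nu_1,\nu_4$. Type 3 streams have $c=2$ and total $\theta$ at most $17/8$, from rows $\mu_3,\nu_2,\nu_5$. Their numbers satisfy $n_2,n_3\le3$, and $n_2+n_3\le4$ by (13). The product is at most
$$\Big(1+\frac2{n_2}\Big)^{n_2}\Big(2+\frac{17}{8n_3}\Big)^{n_3},$$
where a factor is 1 if its exponent is 0. This expression increases in $n_2$ and $n_3$. At $(n_2,n_3)=(1,3),(2,2),(3,1)$ it is below $60$, $38$ and $20$, so it is always below $2^6$. Lemma 2 follows. ∎

### C. Constant gap characterization

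Let $\mathcal P$ be the region (11) with its additive constants $1,2,3,4$ deleted. Appendix B proves the following.

**Lemma 3.** *Every point of $\mathcal P$ equals $(r_0+r_1,\ r_2+r_3)$ for some nonnegative solution of (12).*

Take $(R_p,R_c)\in\mathcal O$ and consider the point $([R_p-1]^+,[R_c-3]^+)$. If both coordinates are positive, it lies in $\mathcal P$, because the shift lowers $R_p+R_c$, $2R_p+R_c$ and $R_p+2R_c$ by 4, 5 and 7. If a coordinate is zero, the point satisfies the single-rate bounds of $\mathcal P$, and on the axes these imply the other bounds by (10).

Lemma 3 therefore gives a solution of (12), and it satisfies $r_2+r_3=[R_c-3]^+\le[\nu_2-3]^+$. By Lemma 2, $([R_p-9]^+,[R_c-9]^+)$ is achievable. This proves Theorem 2. ∎

### D. Discussion

Consider the symmetric single-antenna channel with unit noise variances and
$$a_p=b_c=\mathsf S^{1/2},\qquad |a_c|=|b_p|=\mathsf S^{\alpha/2},\qquad g=\mathsf S^{\beta/2}.$$
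Let $Z_p$ and $Z_c$ both have the real correlation coefficient $\rho$ with $Z_f$, where $\sigma^2:=1-\rho^2=\mathsf S^{-\gamma}$.

**Corollary 1.** *Let $0<\alpha<1$, $\gamma>0$, and $\beta\ge0$ with $\beta\notin\{\alpha,1\}$. Put*
$$\mu=\max\{1-\alpha,\ \max\{\alpha,\beta\}+\gamma\},\qquad \nu=\max\{\alpha,\ 1-[\alpha-\beta]^+\}.$$
*As $\mathsf S\to\infty$, the capacity region divided by $\log\mathsf S$ converges to the set of $(x,y)\in[0,1]^2$ with*
$$x+y\le\min\{2-\alpha+\gamma,\ \mu+\nu\},\quad 2x+y\le1-\alpha+\max\{1,\beta\}+\gamma+\nu,\quad x+2y\le2-\alpha+\gamma+\mu.$$
*This set contains the interference-free point $(1,1)$ if and only if*
$$\gamma\ge1-\nu+\max\{\alpha,\ 1-\max\{\alpha,\beta\}\}.$$

*Proof.* The two-output mutual informations in $\nu_5$ and $\nu_4$ equal
$$\log\Big(1+\frac{v|b_p|^2+\sigma^2|b_c|^2+\rho^2|b_p-b_c|^2}{\sigma^2v+\rho^2(\sigma^2+v)}\Big),$$
with $v=\sigma^2$ and $v=\sigma^2+\kappa|a_c-\rho g|^2$ respectively. After division by $\log\mathsf S$,
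$$(\nu_1,\dots,\nu_5)\to(1-\alpha,\ 1,\ \alpha,\ \nu,\ 1+\gamma),\qquad (\mu_1,\mu_2,\mu_3)\to(1-\alpha,\ \max\{1,\beta\}+\gamma,\ \max\{\alpha,\beta\}+\gamma).$$
Substituting in (11) gives the region, and setting $x=y=1$ gives the threshold. ∎

With independent noises, $x+y\le2-\alpha$ for every $\beta$ [1]. Noise correlation can therefore give more than an arbitrarily strong cooperation link, even though the PTx receives nothing.

The new outer bounds are also needed. At $\alpha=\gamma=1/2$ and $\beta=0$, the cut-set bounds and those of [2] allow the point $(1,1)$, whereas the bound $A_2+B_2$ gives $x+y\le3/2$.

## V. Conclusions

The outer bounds of [1] extend to memoryless ISD channels with arbitrarily dependent noises. For the scalar-input Gaussian channel, the extended bounds are achievable to within 9 bits per user, whatever the gains, the noise correlations and the numbers of receive antennas. We do not claim that 9 is the best constant. Multiple transmit antennas and bilateral cooperation are not treated.

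## Appendix A. Evaluation of the outer bounds for the GCCIC

We repeatedly bound a conditional entropy by the entropy of a Gaussian vector having the second moments of a linear estimation error. The symbols $I_G,h_G$ refer to the Gaussian inputs of (9). By (3),
$$2^{\mu_2}=1+\|g\|^2+\|d_p\|^2,\qquad 2^{\mu_3}=1+\|g\|^2+\|d_c\|^2.$$

*Terms conditioned on one input.* Subtract that input and use the estimator designed for the inputs of (9). Its error matrix increases with the power of the other input, so each such term is at most its Gaussian value. This proves the claims about (4) and $B_3$. It also gives
$$A_3\le\log(1+2^{-\mu_3}\|d_p\|^2)\le\mu_5-\mu_3+1,\qquad I(X_p;T_f|Y_c,X_c)\le\mu_3-I_G(X_p;Y_c|X_c).$$

*The terms $A_1,A_2,B_1$.* Let $K,\Gamma$ be positive semidefinite $2\times2$ matrices, and let $P$ be diagonal with $K_{jj}\le P_{jj}$. Since $K\preceq2P$ and $\det K\le\det P$,
$$\det(I+K\Gamma)=1+\operatorname{tr}(K\Gamma)+\det K\det\Gamma\le2\det(I+P\Gamma).$$
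With $P=I$ this gives $I(X;Y_u)\le I_G(X;Y_u)+1$, and the claims about $A_1$ and $B_1$ follow.

The copy $T'$ yields an estimate of $X_p$ with mean square error at most $2^{-\mu_3}$. This error and $X_c$ are jointly independent of $Z_p$. Taking $P=\operatorname{diag}(2^{-\mu_3},1)$ gives
$$A_2\le1+\nu_3+\log\big(1+2^{-\mu_3}(2^{\mu_1}-1)\big)\le\mu_4-\mu_3+\nu_3+2.$$

*The term $B_2$.* Write $Z_f=S_0e_1+S$, where $S_0\sim\mathcal{CN}(0,\frac12)$ and $S\sim\mathcal{CN}(0,I-\frac12e_1e_1^*)$ are independent. Put $\bar Z_u=C_uS+N_u$. By (3), the following is a splitting:
$$\Xi=(S_0,N_c),\qquad \Xi'=(S,N_p),\qquad V=\|g\|X_p+S_0,\qquad T=b_pX_c+\bar Z_p.$$
Define
$$\bar Z=(\bar Z_p,\bar Z_c),\qquad \bar Z^+=(\bar Z_p,\ \bar Z_c+d_c\tilde X),\qquad Z^+=(Z_p,\ Z_c+d_c\tilde X),\qquad \eta=1+\kappa\|d_c\|^2.$$
The third term of $B_2$ is
$$I(V;Y_p|X)=h(Z_p)-h(\bar Z_p). \tag{15}$$

From $(Y_c,V,T,X_c)$ one can form $\bar Z+(0,\ d_c(X_p-\mathbb E[X_p|V]))$. The estimation error here is independent of $(S,N_p,N_c)$ and has second moment at most $\kappa$. Since $T_f=Ve_1+S$,
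$$I(X_p;T_f|Y_c,V,T,X_c)\le h(S|\bar Z^+)-h(S|\bar Z)=h(\bar Z)-h(\bar Z^+)+\log\eta. \tag{16}$$

Next let $\xi=X_p-\mathbb E[X_p|V,U]$. Its second moment is at most $\kappa$. It is orthogonal to $X_c$, because the inputs are independent given $(V,U)$. Up to a function of $(V,U)$, the pair $(T,Y_c)$ equals
$$(b_pX_c+\bar Z_p,\ \ b_cX_c+\bar Z_c+d_c\xi).$$
Its second-moment matrix is dominated by the covariance of $(b_p,b_c)X_c+Z^+$ with $X_c\sim\mathcal{CN}(0,1)$. Therefore
$$h(Y_c|V,T,U)\le h_G(b_cX_c+Z_c+d_c\tilde X\mid b_pX_c+Z_p)\le\nu_4+h(Z^+)-\nu_3-h(Z_p).$$
Also $h(V|T,U)-h(S_0)\le\log(1+2\|g\|^2)$ and $h(Y_c|V,T,X)=h(\bar Z)-h(\bar Z_p)$. Combining these with (15) and (16),
$$B_2\le\nu_4-\nu_3+\log\big((1+2\|g\|^2)\eta\big)+h(Z^+)-h(\bar Z^+).$$
The logarithm is at most $\mu_3+1$. Finally, $h(Z^+)-h(\bar Z^+)=I(S_0;Z^+)\le I(S_0;Z_f)=1$. ∎

## Appendix B. Proof of Lemma 3

Let $(R_p,R_c)\in\mathcal P$, and put $r_1=R_p-r_0$ and $r_3=R_c-r_2$. We need
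$$\begin{aligned}
l_0:=\max\{0,\ R_p-\nu_3,\ R_p+R_c-\nu_5\}&\le r_0\le\min\{R_p,\mu_1\},\\
l_2:=\max\{0,\ R_c-\mu_3,\ R_p+R_c-\mu_5\}&\le r_2\le\min\{R_c,\nu_1\},\\
R_p-\nu_4&\le r_0-r_2\le\mu_4-R_c.
\end{aligned}$$
All three intervals are nonempty, by the bounds of $\mathcal P$ and (10). The differences of points from the first two intervals form an interval. It meets the third exactly when
$$l_0+[R_c-\nu_1]^+\le\mu_4\qquad\text{and}\qquad l_2+[R_p-\mu_1]^+\le\nu_4.$$
The first condition follows from
$$l_0\le\mu_1\le\mu_4,\quad R_c\le\nu_1+\mu_3,\quad R_p+R_c\le\mu_4+\nu_1+\nu_3,\quad R_p+2R_c\le\mu_4+\nu_1+\nu_5.$$
The second follows from
$$l_2\le\nu_1\le\nu_4,\quad R_p\le\mu_1+\nu_4,\quad R_p+R_c\le\mu_4+\nu_4\le\mu_1+\mu_3+\nu_4,\quad 2R_p+R_c\le\mu_1+\mu_5+\nu_4.$$
∎

## Appendix C. Perfectly correlated noises

If $N_p$ or $N_c$ is singular, add independent $\mathcal{CN}(0,\epsilon I)$ noise at both destinations. Theorem 2 holds for this perturbed channel, with a region $\mathcal O_\epsilon$. By data processing and lower semicontinuity of mutual information, the quantities (9) increase to their unperturbed values as $\epsilon\downarrow0$. Hence the regions $\mathcal O_\epsilon$ lie in $\mathcal O$, and their union is dense in it. The destinations can add the extra noise themselves, so achievability passes to the limit.

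For the converse, fix a code. Given the messages, $Y_u^n$ has a density, because $Z_{ui}$ is nonsingular and independent of $(X_i,Y_u^{i-1})$. The added noise therefore changes the law of $Y_u^n$ by a total variation distance that vanishes with $\epsilon$. For small $\epsilon$ the code has almost the same error probability on the perturbed channel. Its rates then satisfy the inequalities of $\mathcal O_\epsilon$, and hence those of $\mathcal O$, up to the vanishing Fano terms. ∎
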